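# A short proof of the multiscale Hankel SVD rate for partially observed linear dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee showed that least squares, followed by low-rank Hankel approximation at dyadic scales, learns a stable linear system of order $d$ from one trajectory of length $T$. Under observation noise the $\mathcal H_2$ error is $\widetilde O(\sqrt{d/T})$, and the memory length enters only through logarithms. We give a short proof of his theorem, covering multiple inputs and outputs, process noise, and truncation error. The main idea is to cut the input into segments and stack them. The regression matrix then contains a Hankel matrix with tall, independent gaussian blocks, so one lemma controls both the inputs and the noise. The only concentration result we quote is the textbook bound on the singular values of a matrix with iid gaussian entries. The resulting bound has explicit constants and is slightly stronger than the original.

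## 1 Introduction

We study how to learn the input-output behavior of the system

$$
x(t)=Ax(t-1)+Bu(t-1)+\xi(t),\qquad y(t)=Cx(t)+Du(t)+\eta(t). \tag{1}
$$

The learner sees the inputs $u(t)\in\mathbb R^{d_u}$ and the outputs $y(t)\in\mathbb R^{d_y}$. The state $x(t)\in\mathbb R^d$, the noises $\xi(t)\sim N(0,\Sigma_x)$ and $\eta(t)\sim N(0,\Sigma_y)$, and the four matrices are unknown.

If an input affects the output for about $L$ steps, least squares must fit about $L$ matrix coefficients, and its error grows like $\sqrt{L/T}$. Lee [Lee22] proved that a multiscale SVD step replaces $L$ by $d$ in this rate, up to logarithms.

The deterministic part of his proof is brief. Most of the work goes into the regression, whose covariates are overlapping windows of a single sequence. It requires three separate concentration arguments, for the input covariance, the observation noise, and the correlation between inputs and process noise.

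**Question:** Can the guarantee be derived from standard facts about matrices with independent entries?

We show that it can. A Hankel matrix generated by a *periodic* gaussian sequence is block diagonal in the discrete Fourier basis, and each block is an ordinary gaussian matrix. We use this fact twice.

- **Inputs.** We cut the trajectory into segments of length $16L$ and make each one periodic. The resulting Hankel matrix has tall blocks, so it is nearly a multiple of an isometry. One eighth of its rows must be discarded to remove the wrap-around, and the same fact shows that they contribute little. All remaining rows belong to the true regression matrix.
- **Noise.** Given the inputs, observation noise and process noise together produce one gaussian error. Its Hankel matrices are dominated by corners of periodic ones.

The truncation error stays in Frobenius norm and is summed over the scales as a geometric series.

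### 1.1 Notation

**Norms.** We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\mathsf F}$ for the Frobenius norm. For a sequence $F$ of matrices or vectors,

$$
\|F\|_{\mathsf F}^2=\sum_t\|F(t)\|_{\mathsf F}^2,\qquad \|F\|_{\mathcal H_\infty}=\sup_{|z|=1}\Big\|\sum_tF(t)z^{-t}\Big\|.
$$

The first is also the squared $\mathcal H_2$ norm. Convolution is $(F*u)(t)=\sum_jF(j)u(t-j)$. Parseval's identity gives

$$
\|F*u\|_{\mathsf F}\le\|F\|_{\mathcal H_\infty}\|u\|_{\mathsf F}. \tag{2}
$$

**Matrices.** The block matrix $\operatorname{Hankel}_{a\times b}(F)$ has blocks $F(i+j-1)$, for $1\le i\le a$ and $1\le j\le b$. The *rank-$d$ SVD* of a matrix keeps its $d$ largest singular values. A matrix is *standard gaussian* if its entries are iid $N(0,1)$.

## 2 Main results

The problem and the algorithm are those of [Lee22]. Statement numbers from that paper refer to its arXiv version.

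**Problem 2.1.** Let $A$ have spectral radius less than 1, and let $\operatorname{rank}D\le d$. Run (1) from $x(0)=0$ with inputs $u(t)\sim N(0,I_{d_u})$, all inputs and noises being independent. From $(u(t),y(t))_{0\le t<T}$, estimate the impulse response

$$
F^*(0)=D,\qquad F^*(t)=CA^{t-1}B\quad(t\ge1).
$$

Put $G^*(t)=CA^t$ for $t\ge0$. Set $\xi(0)=0$, and set $u$ and $\xi$ to zero outside $[0,T)$. Then on $[0,T)$,

$$
y=F^**u+G^**\xi+\eta. \tag{3}
$$

**Algorithm 1** (multiscale Hankel SVD [Lee22]). Let $L$ be a power of 2.

1. Let $F$ minimize $\sum_{t=0}^{T-1}\|y(t)-(F*u)(t)\|^2$ over sequences supported in $[0,2L)$.
2. Take $\widetilde F(0)$ to be the rank-$d$ SVD of $F(0)$.
3. For $\ell=1,2,4,\dots,L$, compute the rank-$d$ SVD $R_\ell$ of $\operatorname{Hankel}_{\ell\times\ell}(F)$. For $\ell/2<t\le\ell$, average its $t$-th block antidiagonal:
$$\widetilde F(t)=\frac1t\sum_{i+j-1=t}(R_\ell)_{ij}.$$
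4. Return $\widetilde F$, with $\widetilde F(t)=0$ for $t>L$.

We prove the following bound. The cutoff $h$ appears only in the analysis.

**Theorem 2.2.** In Problem 2.1, fix $0<\delta\le\frac12$ and an integer $h\ge0$. Define

$$
\begin{aligned}
\nu^2&=\|\Sigma_y\|+\|\Sigma_x\|\,\|G^*\mathbf 1_{[0,h)}\|_{\mathcal H_\infty}^2,\\
\varepsilon_{\rm trunc}&=\|F^*\mathbf 1_{[2L,\infty)}\|_{\mathcal H_\infty}\sqrt{d_u}+\|G^*\mathbf 1_{[h,\infty)}\|_{\mathcal H_\infty}\|\Sigma_x^{1/2}\|_{\mathsf F},\\
r&=\sqrt{2d_u}+\sqrt{2\log(66L/\delta)}.
\end{aligned}
$$

If $T\ge512Lr^2$, then with probability at least $1-\delta$ the output of Algorithm 1 satisfies

$$
\|\widetilde F-F^*\|_{\mathsf F}\le32\,\nu\,(\sqrt{d_y}+r)\sqrt{\frac{d\log_2(4L)}T}+64\,\varepsilon_{\rm trunc}+\|F^*\mathbf 1_{(L,\infty)}\|_{\mathsf F}.
$$

Lee's main theorem follows at once. Remark 1 explains an index in its printed statement that needs correcting.

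**Corollary 2.3** ([Lee22, Theorem 2.2]). There is an absolute constant $K_1$ with the following property. Keep the notation above, with $L\ge2$ and $1\le h\le2L$, and put

$$
M_h=(C,CA,\dots,CA^{h-1})^\top,\qquad \sigma^2=\|\Sigma_y\|+\|\Sigma_x\|\,L\log\Big(\frac{Ld_u}\delta\Big)\|M_h\|^2.
$$

If $T\ge K_1Ld_u\log(Ld_u/\delta)$, then with probability at least $1-\delta$,

$$
\|\widetilde F-F^*\|_{\mathsf F}=O\Bigg(\sigma\sqrt{\frac{d\,(d_y+d_u+\log(L/\delta))\log L}T}+\varepsilon_{\rm trunc}\sqrt d+\|F^*\mathbf 1_{(L,\infty)}\|_{\mathsf F}\Bigg).
$$

*Proof.* We have $r^2=O(d_u+\log(L/\delta))=O(d_u\log(Ld_u/\delta))$, so Theorem 2.2 applies when $K_1$ is large enough. For $|z|=1$, the matrix

$$
\sum_{t<h}CA^tz^{-t}=M_h^\top\,(I,z^{-1}I,\dots,z^{-(h-1)}I)^\top
$$

has norm at most $\sqrt h\,\|M_h\|$. Since $h\le 2L$ and $\log(Ld_u/\delta)\ge1$, this gives $\nu^2\le2\sigma^2$. ∎

**Remark 1** (the cutoff). The printed statement in [Lee22] takes $h=L$ in $\sigma$ but $h=2L$ in $\varepsilon_{\rm trunc}$. The coefficients $CA^L,\dots,CA^{2L-1}$ of the process noise are then counted in neither term, and Appendix C shows that the literal statement fails for this reason. The two cutoffs do agree in the lemmas from which Lee deduces the theorem.

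Corollary 2.3 proves both consistent readings, $h=L$ and $h=2L$. It also gives the literal statement whenever $\Sigma_x=0$ or $\|A^L\|=O(1)$, because $\|M_{2L}\|^2\le(1+\|A^L\|^2)\|M_L\|^2$.

**Remark 2.** Theorem 2.2 improves on Corollary 2.3 in three places. The required trajectory length is of order $L(d_u+\log(L/\delta))$, the noise level has no logarithmic factor, and the truncation term has no factor $\sqrt d$.

The table compares the ingredients of the two proofs.

| Step | In [Lee22] | Here |
|---|---|---|
| Input covariance | Boundary decomposition, Toeplitz symbols, polynomial interpolation, an $\varepsilon$-net, Hanson–Wright | Lemma A.1 on the stacked segments |
| Observation noise | Covariance concentration, polynomial interpolation | Lemma A.1 again |
| Process noise | A second Hanson–Wright argument | Merged with the observation noise |
| Truncation | Carried through the $\mathcal H_\infty$ error bound | One Frobenius bound |

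## 3 Related work

### 3.1 Low-rank Hankel approximation

The closest work is [Lee22]. Besides the algorithm, we take from it the plan of Section 4: de-noise each Hankel matrix, average over the long antidiagonals, and add up the scales. Our Lemma 4.1 is a variant of Lee's de-noising lemma. Its proof is the usual basic inequality for rank-constrained least squares [BSW11], which [ZJP25] also applies to Hankel matrices.

Bounding a random Hankel matrix from above by embedding it in a circulant is a known device [AS16, Hok18]. Sun, Oymak and Fazel [SOF22] use it for the least squares error. The reduction to white noise in Corollary A.2 is an elementary substitute for Anderson's inequality [And55].

### 3.2 Regression with overlapping covariates

Oymak and Ozay [OO18] control the input covariance using the chaos bounds of [KMR14]. Djehiche, Mazhar and Rojas [DMR19] treat scalar inputs by Toeplitz symbols and chaining. Their result was extended to vector inputs in [Lee22] and [DM22]. In particular, [DM22, Theorem 2.1] already needs only $T\gtrsim L(d_u+\log(L/\delta))$, and it is two-sided and allows sub-gaussian inputs. Thus the contribution of Lemma A.3 is its proof, which we have not seen elsewhere.

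That proof has some relatives. Taking Fourier transforms of consecutive segments is the idea behind Bartlett's spectral estimator [Bar48]. Data from several periodic experiments are block-diagonalized in the same way in [PFL26]. Onatski and Kargin [OK24] compare rectangular Toeplitz and circulant matrices by deleting the part that wraps around. They use the comparison in the opposite direction, to show that the normalized least singular value tends to zero when $T/L$ stays bounded.

## 4 Proof of main theorem

We begin with the effect of the SVD on a perturbation that has two parts. One part is measured in operator norm and the other in Frobenius norm.

**Lemma 4.1.** Let $\operatorname{rank}H\le d$, and let $R$ be the rank-$d$ SVD of $H+P+Q$. Then

$$
\|R-H\|_{\mathsf F}^2\le16d\,\|P\|^2+8\|Q\|_{\mathsf F}^2.
$$

*Proof.* Put $\Delta=R-H$. Among matrices of rank at most $d$, the matrix $R$ is closest to $H+P+Q$ in Frobenius norm. Hence $\|\Delta-P-Q\|_{\mathsf F}^2\le\|P+Q\|_{\mathsf F}^2$. Expanding the square gives

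$$
\|\Delta\|_{\mathsf F}^2\le2\langle\Delta,P+Q\rangle\le2\|\Delta\|_{\mathsf F}\big(\sqrt{2d}\,\|P\|+\|Q\|_{\mathsf F}\big).
$$

The last step holds because $\Delta$ has rank at most $2d$, and so has nuclear norm at most $\sqrt{2d}\,\|\Delta\|_{\mathsf F}$. Cancel $\|\Delta\|_{\mathsf F}$ and square. ∎

The next lemma splits the least squares error into two such parts.

**Lemma 4.2.** Under the hypotheses of Theorem 2.2, put $\gamma=4\nu(\sqrt{d_y}+r)/\sqrt T$. With probability at least $1-\delta$, the least squares solution is unique and has the form $F=F^*\mathbf 1_{[0,2L)}+E+b$, where

$$
\|b\|_{\mathsf F}\le8\varepsilon_{\rm trunc},\qquad\|E(0)\|\le\sqrt2\,\gamma,\qquad\|\operatorname{Hankel}_{\ell\times\ell}(E)\|\le\sqrt{2\ell}\,\gamma\quad(\ell=1,2,4,\dots,L).
$$

The proof is in Appendix A. There we show that the map from outputs to fitted coefficients has norm at most $4/\sqrt T$. The term $E$ is the image of the gaussian noise under this map, and $b$ is the image of the truncated tails.

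*Proof of Theorem 2.2.* Work on the event of Lemma 4.2, and fix a scale $\ell$. The matrix $H_\ell=\operatorname{Hankel}_{\ell\times\ell}(F^*)$ has blocks $(CA^{i-1})(A^{j-1}B)$, so its rank is at most $d$.

For $\ell/2<t\le\ell$, the difference $\widetilde F(t)-F^*(t)$ is the mean of the $t$ blocks on the $t$-th antidiagonal of $R_\ell-H_\ell$. Also, $b(t)$ occurs at most $t$ times in $\operatorname{Hankel}_{\ell\times\ell}(b)$. Use convexity, and then Lemma 4.1 with $P$ and $Q$ the Hankel matrices of $E$ and $b$:

$$
\sum_{\ell/2<t\le\ell}\|\widetilde F(t)-F^*(t)\|_{\mathsf F}^2\le\frac2\ell\|R_\ell-H_\ell\|_{\mathsf F}^2\le64d\gamma^2+16\sum_{1\le t<2\ell}\frac t\ell\,\|b(t)\|_{\mathsf F}^2.
$$

Since $\operatorname{rank}D\le d$, Lemma 4.1 also gives

$$
\|\widetilde F(0)-F^*(0)\|_{\mathsf F}^2\le32d\gamma^2+8\|b(0)\|_{\mathsf F}^2.
$$

For fixed $t\ge1$, the sum of $t/\ell$ over powers of two $\ell>t/2$ is at most 4. Adding these $\log_2(4L)$ inequalities therefore yields

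$$
\|(\widetilde F-F^*)\mathbf 1_{[0,L]}\|_{\mathsf F}^2\le64d\gamma^2\log_2(4L)+64\|b\|_{\mathsf F}^2.
$$

So the error on $[0,L]$ is at most $8\gamma\sqrt{d\log_2(4L)}+64\varepsilon_{\rm trunc}$. The error on $(L,\infty)$ equals $\|F^*\mathbf 1_{(L,\infty)}\|_{\mathsf F}$. ∎

## 5 Open problems

**The number of scales.** The factor $\sqrt{\log L}$ arises because every scale is charged for rank $d$, although all scales come from the same system. Can an efficient estimator that couples the scales avoid it?

**Process noise.** The quantity $\nu$ can still grow with the memory length. Lee's question of obtaining mild memory dependence under process noise is not addressed here.

## A Linear regression for the impulse response

We now prove Lemma 4.2, using the two standard facts recorded in Appendix B. Throughout,

$$
s=\sqrt{2\log(66L/\delta)},\qquad r=\sqrt{2d_u}+s,\qquad\delta_0=e^{-s^2/2}=\frac\delta{66L}.
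$$

### A.1 Periodic Hankel matrices

**Lemma A.1.** Let $X:\mathbb Z\to\mathbb R^{p\times d_u}$ have period $n$, where $X(1),\dots,X(n)$ are independent standard gaussian matrices. With probability at least $1-2n\delta_0$, every unit vector $v$ satisfies

$$
\sqrt n\,(\sqrt p-r)\le\|\operatorname{Hankel}_{n\times n}(X)\,v\|\le\sqrt n\,(\sqrt p+r).
$$

*Proof.* Reversing the order of the block columns gives the block circulant matrix $(X(i-j))_{i,j}$. The discrete Fourier transform makes this unitarily equivalent to the block diagonal matrix with blocks $\sqrt n\,Z_k$, where

$$
Z_k=\frac1{\sqrt n}\sum_{t=1}^nX(t)e^{-2\pi\mathrm ikt/n},\qquad0\le k<n.
$$

By a union bound, it suffices to show for each $k$ that, with probability at least $1-2\delta_0$, all complex unit vectors $z$ satisfy $\sqrt p-r\le\|Z_kz\|\le\sqrt p+r$.

If $n$ divides $2k$, then $Z_k$ is standard gaussian and Theorem B.1 applies. Otherwise the cosine and sine vectors of frequency $k$ are orthogonal, each with squared norm $n/2$. Hence $Z_k=(P+\mathrm iQ)/\sqrt2$, where $W=(P,Q)$ is a standard gaussian $p\times2d_u$ matrix. For real vectors $\alpha,\beta$ with $\|\alpha\|^2+\|\beta\|^2=1$,

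$$
\|Z_k(\alpha+\mathrm i\beta)\|^2=\frac12\left\|W\binom{\alpha}{-\beta}\right\|^2+\frac12\left\|W\binom{\beta}{\alpha}\right\|^2.
$$

Theorem B.1 applied to $W$ places both norms on the right in $[\sqrt p-r,\sqrt p+r]$. ∎

The upper bound extends to correlated blocks.

**Corollary A.2.** Suppose the entries of $E(1),\dots,E(2\ell-1)\in\mathbb R^{p\times d_u}$ form a centered gaussian vector with covariance at most $\tau^2I$. With probability at least $1-8\ell\delta_0$,

$$
\|\operatorname{Hankel}_{\ell\times\ell}(E)\|\le\tau\sqrt{2\ell}\,(\sqrt p+r).
$$

*Proof.* The case $\tau=0$ is trivial, so rescale to $\tau=1$. Let $E'$ be an independent centered gaussian with covariance $I-\operatorname{Cov}(E)$. Each of $X_\pm=E\pm E'$ has iid $N(0,1)$ entries. Extend both with period $n=2\ell-1$. Since $\operatorname{Hankel}_{\ell\times\ell}(X_\pm)$ is a corner of $\operatorname{Hankel}_{n\times n}(X_\pm)$, Lemma A.1 bounds both norms by $\sqrt{2\ell}(\sqrt p+r)$, except with probability $4n\delta_0$. Finally, $E=(X_++X_-)/2$. ∎

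### A.2 Lower bounding the regression matrix

Put $m=2L$. Let $U$ be the $T\times md_u$ matrix whose row $t$, for $0\le t<T$, is the window

$$
\big(u(t-m+1)^\top,\dots,u(t)^\top\big).
$$

**Lemma A.3.** If $T\ge256mr^2$, then $U^\top U\succeq\frac T{16}I$ with probability at least $1-24m\delta_0$.

*Proof.* Let $n=8m$ and $p=\lfloor T/n\rfloor$. Then $p\ge T/(16m)\ge16r^2$, so $r\le\sqrt p/4$. Cut the first $pn$ inputs into $p$ segments of length $n$ and stack them:

$$
X(i)=\begin{pmatrix}u(i-1)^\top\\u(n+i-1)^\top\\\vdots\\u((p-1)n+i-1)^\top\end{pmatrix},\qquad1\le i\le n.
$$

These are independent standard gaussian $p\times d_u$ matrices. Extend $X$ with period $n$ and write

$$
\operatorname{Hankel}_{n\times m}(X)=\binom{U_0}{V},
$$

where $V$ consists of the last $m$ block rows.

The rows of $U_0$ are distinct rows of $U$, since each is a window lying inside one segment. Explicitly, for $1\le i\le n-m$ and $0\le k<p$, row $k$ of block row $i$ is row $kn+i+m-2$ of $U$.

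The matrix $V$ is the $m\times m$ block Hankel matrix of $X(n-m+1),\dots,X(n+m-1)$. These blocks are independent because $2m-1\le n$. By Corollary A.2, except with probability $8m\delta_0$,

$$
\|V\|^2\le2m\,(5/4)^2p.
$$

Now apply Lemma A.1 to vectors padded with zeros. Except with probability $16m\delta_0$, every unit $v\in\mathbb R^{md_u}$ satisfies

$$
\|U_0v\|^2+\|Vv\|^2\ge8m\,(3/4)^2p.
$$

Subtracting gives

$$
\|Uv\|^2\ge\|U_0v\|^2\ge\frac{72-50}{16}\,mp\ge mp\ge\frac T{16}.\qquad∎
$$

### A.3 The least squares error

*Proof of Lemma 4.2.* Let $\mathcal U$ send a sequence $f$ of $d_y\times d_u$ matrices supported in $[0,2L)$ to the restriction of $f*u$ to $[0,T)$. On each of the $d_y$ output coordinates, $\mathcal U$ acts as the matrix $U$. By Lemma A.3, except with probability $48L\delta_0$, the map $\mathcal U$ is injective and its pseudoinverse satisfies

$$
\|\mathcal U^\dagger\|\le4/\sqrt T. \tag{4}
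$$

This event depends only on $u$, and we work on it from now on.

By (3), $y=\mathcal U(F^*\mathbf 1_{[0,2L)})+w+w'$, where on $[0,T)$

$$
w=(G^*\mathbf 1_{[0,h)})*\xi+\eta,\qquad w'=(F^*\mathbf 1_{[2L,\infty)})*u+(G^*\mathbf 1_{[h,\infty)})*\xi.
$$

Thus $F=\mathcal U^\dagger y=F^*\mathbf 1_{[0,2L)}+E+b$, with $E=\mathcal U^\dagger w$ and $b=\mathcal U^\dagger w'$.

*The term $E$.* The vector $w$ is centered gaussian and independent of $u$. By (2), its covariance is at most $\nu^2I$. Conditionally on $u$, it follows from (4) that $E$ is centered gaussian with covariance at most $(16\nu^2/T)I$. Apply Corollary A.2 with $p=d_y$ at each scale $\ell$, and once more to the single block $E(0)$. This gives all the stated bounds on $E$, except with probability

$$
8(1+2+4+\dots+L)\delta_0+8\delta_0=16L\delta_0.
$$

*The term $b$.* By Lemma B.2, we have $\|u\|_{\mathsf F}\le2\sqrt{Td_u}$ and $\|\xi\|_{\mathsf F}\le2\sqrt T\,\|\Sigma_x^{1/2}\|_{\mathsf F}$, except with probability $2e^{-T/2}$. This is at most $2\delta_0$ because $T\ge s^2$. Then (2) gives $\|w'\|_{\mathsf F}\le2\sqrt T\,\varepsilon_{\rm trunc}$, and (4) gives $\|b\|_{\mathsf F}\le8\varepsilon_{\rm trunc}$.

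The failure probabilities sum to at most $(48L+16L+2)\delta_0\le\delta$. ∎

## B Concentration bounds

**Theorem B.1** ([DS01, Theorem II.13]; see also [Ver12, Corollary 5.35]). Let $W$ be a standard gaussian $p\times q$ matrix, and let $s\ge0$. With probability at least $1-2e^{-s^2/2}$, every unit vector $v$ satisfies

$$
\sqrt p-\sqrt q-s\le\|Wv\|\le\sqrt p+\sqrt q+s.
$$

The theorem is often stated for $p\ge q$. When $p<q$, the lower bound is vacuous and the upper bound follows by transposition. Since $W$ is real, the same bounds hold for complex unit vectors.

**Lemma B.2.** If $g_1,\dots,g_T$ are iid $N(0,\Sigma)$, then $\sum_t\|g_t\|^2\le4T\operatorname{tr}\Sigma$ with probability at least $1-e^{-T/2}$.

*Proof.* Assume $\Sigma\ne0$. The ratio $\|g_t\|^2/\operatorname{tr}\Sigma$ is a convex combination of squares of $N(0,1)$ variables. By convexity,

$$
\mathbb E\exp\Big(\frac{\|g_t\|^2}{4\operatorname{tr}\Sigma}\Big)\le\mathbb E_{z\sim N(0,1)}\,e^{z^2/4}=\sqrt2.
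$$

Markov's inequality bounds the failure probability by $2^{T/2}e^{-T}\le e^{-T/2}$. ∎

## C Why the two cutoffs must agree

This example justifies Remark 1 and is not used in the proof. Fix a power of two $L\ge2$, and take $d=L+1$ and $d_u=d_y=1$. For a parameter $\lambda>0$, let

$$
A=\sum_{j=1}^{L-1}e_je_{j+1}^\top+\lambda e_Le_{L+1}^\top,\qquad C=e_1^\top,\qquad\Sigma_x=e_{L+1}e_{L+1}^\top,
$$

and let $B$, $D$ and $\Sigma_y$ vanish. Then $F^*=0$. Moreover $CA^t=e_{t+1}^\top$ for $t<L$, $CA^L=\lambda e_{L+1}^\top$, and $A^{L+1}=0$. Hence $\|M_L\|=\sqrt L$ and $G^*\mathbf 1_{[2L,\infty)}=0$, so the bound with mismatched cutoffs does not depend on $\lambda$.

On the other hand, $y(t)=\lambda\,e_{L+1}^\top\xi(t-L)$. These outputs are iid $N(0,\lambda^2)$ for $t>L$ and are zero before that. Fix a large $T$. The proof of Lemma A.3 uses only rows $t\ge2L-1>L$ of $U$, so with probability greater than $\frac12$ those rows have full column rank.

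Given any such $u$, the estimate $\widetilde F(0)=F(0)$ is $\lambda$ times a nondegenerate gaussian whose law does not depend on $\lambda$. For large $\lambda$, the error therefore exceeds any fixed bound with probability greater than $\frac12$.
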